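# Exact temperature duality of logarithmic random energy models in up to three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The freezing-duality conjecture rests on a symmetry $\beta\to\beta_c^2/\beta$ observed in exactly solved models. We prove that this symmetry requires no integrability. Take any non-degenerate log-correlated Gaussian potential with smooth covariance remainder, on the torus in dimension $d\le3$ or on a finite union of grid cubes in dimension $d\le2$, and add any $C^2$ external potential. The centred generating function of the free energy then continues analytically from the high-temperature phase, through the glass transition, to all $\beta>0$. The continuation depends only on $\beta+\beta_c^2/\beta$. We deduce the duality of observables of Edwards–Anderson type. The proof renormalises a pruned, weakly coupled model and removes the pruning by separate analyticity.

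---

A particle in a Gaussian potential with logarithmic correlations, or log-REM, is among the simplest systems with a glass transition [1,2]. Its free energy *freezes* at inverse temperatures $\beta>\beta_c$. Fyodorov, Le Doussal and Rosso [3] noticed that on the circle [4] and on the interval, the quantity $\mathcal O$ that freezes has a second property. Its high-temperature expression continues analytically to a function $\mathcal O_a$ on $(0,\infty)$, and
$$\mathcal O_a(\beta)=\mathcal O_a(\beta_c^2/\beta).\tag{1}$$
Their freezing-duality conjecture says that the two properties go together. Cao and Le Doussal [5] found further observables of the circular model that obey (1), the first being built from the Edwards–Anderson (EA) order parameter. They left open where (1) comes from and how general it is.

Freezing is now a theorem for a large class of fields [6]. Duality is much less understood. On a tree it reflects the fact that a travelling wave depends on $\beta$ only through its velocity. In Euclidean space, the published instances known to us are read off exact formulae, such as those for the circle [7,8], the interval [9] and Liouville theory [10]. Without a formula, even the existence of $\mathcal O_a$ is a problem. The partition function $Z$ is analytic in $\beta<\beta_c$ sample by sample [11], but this does not control the average of $e^{-Z}$ at complex $\beta$, and it stops at $\beta_c$. The atomic chaos of [12] obeys (1) by construction. Whether it is the true continuation was asked, for Liouville theory on the sphere, in [13, sect. 4.3].

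Here we construct the continuation and prove (1) for non-degenerate fields with smooth covariance remainder, on tori of dimension $d\le3$ and on unions of grid cubes of dimension $d\le2$. This includes the planar Gaussian free field away from its boundary, and three-dimensional models for which no exact solution is known.

***Model and main results.*** Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. The particle lives in a set $D$ which is either

- the whole of $\mathbb T$, with $d\le3$; or
- a finite union of closed cubes of a grid $m_0^{-1}\mathbb Z^d$ in $\mathbb T$, with $d\le2$.

The potential $V$ is a centred Gaussian field on $D$. Its covariance $\mathcal C$, defined on a neighbourhood of $D\times D$, is smooth off the diagonal, and near the diagonal
$$\mathcal C(x,y)=-2\ln|x-y|+\mathcal R(x,y),\qquad\mathcal R\in C^\infty .$$
We assume *non-degeneracy*: $\mathcal C(\mu,\mu)>0$ for every real non-zero $\mu\in H^{-d/2}(\mathbb T)$ supported in $D$. After rescaling, examples are the interval model of [3] and the Dirichlet free field restricted to a closed square inside its domain. The circular model is an example once an independent Gaussian constant is added.

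In this normalisation $\beta_c=\sqrt d$. For $\beta<\beta_c$, let $M_\beta={:}e^{-\beta V}{:}\,dx$ be the multiplicative chaos [14]. In an external potential $-f$, with $f\in C^2(\mathbb T)$, the partition function and free energy are
$$Z_\beta(f)=\int_De^{\beta f(x)+\beta^2\mathcal R(x,x)/2}M_\beta(dx),\qquad\mathcal F(f)=-\beta^{-1}\ln Z_\beta(f).$$
The factor containing $\mathcal R$ undoes the position dependence of the Wick ordering. Thus $Z_\beta(f)$ is the limit of the Boltzmann integral $\int_De^{\beta(f-V_\epsilon)}dx$, divided by a constant. Define
$$g_\beta(f)=\mathbb E\exp\big(-e^{\beta\bar y_\beta}Z_\beta(f)\big),$$
where the centring $\bar y_\beta$ is fixed by $g_\beta(0)=1/2$. If $\mathsf g$ is an independent standard Gumbel variable, then $g_\beta(f+y)$ is the probability that $\mathcal F(f)-\bar y_\beta-\mathsf g/\beta$ exceeds $y$. Put
$$Q=\beta+d/\beta,\qquad Q_c=2\sqrt d .$$

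**Theorem.** *Let $D$ and $V$ be as above. There is an open set $\mathcal U\subset\mathbb C$ containing the closed half-line $[Q_c,\infty)$ such that, for every $f\in C^2(\mathbb T)$, some holomorphic function $\Psi(\cdot\,;f)$ on $\mathcal U$ satisfies*
$$g_\beta(f)=\Psi(\beta+d/\beta;f),\qquad0<\beta<\beta_c .$$
*Hence $g_\beta(f)$ continues analytically to $\beta\in(0,\infty)$, and the continuation obeys (1).*

As $f$ varies, $g_\beta(f)$ determines the law of the Boltzmann measure up to a deterministic factor. For $\beta>\beta_c$ the continuation is $g_{d/\beta}(f)$, which is the Laplace functional of the atomic chaos of [12]. The continuation also exists for $Q$ slightly below $Q_c$, that is, on an arc of the circle $|\beta|=\beta_c$.

For star-scale invariant fields on a cube with a smooth, radial, non-negative, compactly supported kernel, [6, Theorem 2.2] and [15, sect. 3] show that the physical $g_\beta(f)$ freezes at its value at $\beta_c^-$. For these fields, with $d\le2$, the same functional is therefore both frozen and self-dual. Freezing is not used below.

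Write $\langle\cdot\rangle$ for the Gibbs average at $f=0$, and $\mathcal F=\mathcal F(0)$.

**Corollary.** *Under the same hypotheses, let $\xi\in C^2(\mathbb T;\mathbb C)$. Each of the following quantities, defined for $\beta<\beta_c$, is a function of $Q$ that is holomorphic near $[Q_c,\infty)$:*

1. *the $n$-th cumulant of $\mathcal F-\mathsf g/\beta$, for $n\ge2$;*
2. *every Taylor coefficient at $t=0$ of*
$$\mathbb E\Big[e^{t\mathcal F}\big(\beta\langle|\xi|^2\rangle-(t+\beta)|\langle\xi\rangle|^2\big)\Big]\Big/\,\mathbb Ee^{t\mathcal F}.\tag{2}$$

*This remains true if $V$ is non-degenerate only after adding an independent Gaussian constant.*

For $|\xi|=1$, the value of (2) at $t=0$ is $\beta(1-\mathbb E|\langle\xi\rangle|^2)$, and $\mathbb E|\langle\xi\rangle|^2$ is the EA parameter. For the XY spin of the circular model, (2) equals $1/(t+Q)$ [5,8].

The proof has three stages. We prune the sub-cubes in which the field is high, and prove duality for the pruned model by a polymer renormalisation group of Brydges–Yau type [16]. We then show that the number of high cubes is controlled by $Z$. Finally, an argument of Bernstein–Siciak type [17] carries analyticity and duality over to the true model. Sorting cubes by the size of the field is an idea from [18].

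***Scale decomposition.*** Let $\rho(x)\propto(1-4|x|^2)_+^{10}$, with $\int\rho^2=1$. On $\mathbb T_m=\mathbb R^d/m\mathbb Z^d$, $m\ge10$, take a space-time white noise $W$ and set
$$X_t(x)=\sqrt2\int_0^t\!\!\int e^{ds/2}\rho(e^s(x-y))\,W(\mathrm ds,\mathrm dy).$$
Each $X_t(x)$ is a Brownian motion of variance $2t$. The restrictions of $X$ to sets at distance at least $1$ are independent. The first lemma is a variant of the decompositions in [11].

**Lemma 1.** *If $m$ is a large multiple of $m_0$, then $-V$ has on $D$ the law of $X_\infty(m\,\cdot)+\psi$, where $\psi$ is an independent Gaussian field with $C^2$ paths.*

*Proof.* With $c_d=2/|S^{d-1}|$, the kernel with Fourier coefficients $c_d|j|^{-d}$, $j\ne0$, is smooth apart from the singularity $-2\ln|x|$. On $D\times D$, it differs from $\mathcal C$ by some $\mathcal R_0\in C^\infty(\mathbb T\times\mathbb T)$. The covariance of $X_\infty(m\,\cdot)$ has coefficient $O(m^{-d})$ at $j=0$. Its other coefficients are $c_d|j|^{-d}(1-\tau(|j|/m))$, where
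$$\tau(r)=\int_{|k|>r}\hat\rho(k)^2dk\asymp(1+r)^{-21}$$
by the asymptotics of Bessel functions. The difference of the two covariances is thus a $C^{20}$ kernel, with quadratic form
$$\sum_{j\ne0}c_d|j|^{-d}\tau(|j|/m)|\hat\mu_j|^2+\mathcal R_0(\mu,\mu)-O(m^{-d})|\hat\mu_0|^2 .$$
Suppose this is negative, along a sequence $m\to\infty$, at measures $\mu_m$ supported in $D$ and normalised in $H^{-20}$. Then the sum over $j$ is bounded, so $\mu_m$ is bounded in $H^{-12}$. A subsequence converges in $H^{-20}$ to some $\mu\ne0$. By Fatou's lemma, $\mu\in H^{-d/2}$ and $\mathcal C(\mu,\mu)\le0$, a contradiction. So the difference is a covariance on $D$, and Sobolev embedding gives $C^2$ paths. ∎

Put $\Lambda=mD$ and $\varphi(x)=(f+\psi)(x/m)$. Also put
$$\beta'=d/\beta,\qquad\kappa=\beta'-\beta,\qquad\omega(\alpha)=\alpha^2-Q\alpha+d=(\alpha-\beta)(\alpha-\beta').$$
Then $Q=\sqrt{\kappa^2+4d}$, and duality is the map $\kappa\to-\kappa$. The function $\operatorname{Var}\psi(x)-\mathcal R(x,x)$ is constant. Hence, up to a factor independent of $f$, $Z_\beta(f)$ has the law of
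$$Z=Z(\Lambda)=\frac1\kappa\lim_{t\to\infty}e^{dt}\int_\Lambda e^{\beta(\varphi+X_t-Qt)}dx .$$
Until the proof of the Theorem, $\varphi$ is held fixed.

A *block* is a closed unit cube with integer corners. A *polymer* is a non-empty set of blocks with connected union, and $|Y|$ is the number of blocks in $Y$. For fields that are $C^1$ on each block of $Y$, define the *height* and the norm
$$H_Y(\varphi)=\max_{B\in Y}\Big(\sup_B\varphi+\sup_B|\nabla\varphi|\Big),\qquad\|\varphi\|_Y=\max_{B\in Y}\Big(\sup_B|\varphi|+\sup_B|\nabla\varphi|\Big).$$
Let $L$ be a large integer and $T=\ln L$. The rescaled fields $\varphi_n=(\varphi+X_{nT})(\cdot/L^n)-QnT$ on $L^n\Lambda$ form a Markov chain with step
$$\varphi\mapsto\varphi'=\varphi(\cdot/L)+\zeta-QT,\qquad\zeta=X_T(\cdot/L).$$
The temperature enters this step only through $Q$.

For a set $Y$ of blocks of $\mathbb T_{Lm}$, let $\bar Y$ be the smallest set of blocks of $\mathbb T_m$ with $Y\subset L\bar Y$. A polymer is covered by a walk of at most $2|Y|$ steps, and any $L$ steps meet at most $2^d$ large blocks. So, for $L$ large,
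$$|\bar Y|\le2^d+|Y|/8\qquad\text{for every polymer }Y.\tag{3}$$

We use two Gaussian facts, with constants uniform in $L$. First, for every set $Y$ of blocks there is a centred variable $\eta_Y$, jointly Gaussian with $\zeta$, such that
$$\operatorname{Cov}(\eta_Y,\zeta(x))=1\ \text{ on }Y,\qquad\operatorname{Var}\eta_Y\le C|Y|.\tag{4}$$
Indeed, take a multiple of the integral of $e^{ds/2}W$ over $s\in[T-1,T]$ and over the $2/L$-neighbourhood of $Y/L$. Second, for a block $b$ and bounded $\alpha>0$,
$$L^d\,\mathbb E\big[(1+|\eta_b|)\,e^{\alpha(H_b(\zeta)-QT)}\big]\le CL^{\omega(\alpha)}.\tag{5}$$
To see this, tilt by $e^{\alpha\zeta(x)}$ for some $x\in b$. The tilt shifts $\eta_b$ and $\nabla\zeta$ by bounded amounts. Moreover $\sup_b|\nabla\zeta|$ has uniform Gaussian tails, because the derivatives of $\zeta$ of orders one to three have bounded variance.

From now on we work near a fixed $Q_0\ge Q_c$, with corresponding $\beta_0\le\beta_0'$ and $\kappa_0\ge0$. We call $Q_0=Q_c$ the *critical case*. Parameters are chosen in the following order.

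1. $L$ is fixed by Lemma 2.
2. Exponents $q<\beta_0<p$ are taken close to $\beta_0$, with $p\le2q$. In the critical case both lie within $T^{-1/2}$ of $\beta_0$. Otherwise $p<\beta_0'$.
3. $Q$ is confined to a small disc around $Q_0$.

For real $Q>Q_c$, set $\alpha_*=Q/2$ in the critical case and $\alpha_*=p$ otherwise. Then $q\le\alpha_*\le p$ and $\beta<\alpha_*<\beta'$, so $\omega(\alpha_*)<0$.

***The pruned model.*** Let $Q>Q_c$ be real. A *cube of level $n$* is a block $c$ of $L^n\Lambda$, also regarded as a sub-cube of $\Lambda$. Write $H_c=H_c(\varphi_n)$ and
$$\chi_c=\min\big(1,(1-H_c)_+\big).$$
Given the fields, *mark* the cubes of levels $n\ge1$ independently, with probabilities $1-\chi_c$. By (5) with $L^n$ in place of $L$,
$$\mathbb E\sum_ce^{\alpha_*H_c}\le C_\varphi\sum_nL^{n\omega(\alpha_*)}<\infty.\tag{6}$$
In particular the number $N$ of marks is almost surely finite.

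Each marked cube is now either kept, with weight $u$, or deleted with all its contents, with weight $v$:
$$G(\kappa,A,u,v)=\mathbb E\sum_{\mathcal A}v^{|\mathcal A|}u^{n(\mathcal A)}\exp\Big(-A\,Z\big(\Lambda\setminus\textstyle\bigcup\mathcal A\big)\Big).$$
Here $\mathcal A$ runs over the sets of pairwise non-nested marked cubes, and $n(\mathcal A)$ counts the marked cubes contained in no member of $\mathcal A$. If $|u|+|v|\le1$, induction on the tree of cubes gives $\sum_{\mathcal A}|v|^{|\mathcal A|}|u|^{n(\mathcal A)}\le1$. Hence $G$ is holomorphic and bounded by $1$ on
$$\Omega=\{(A,u,v):\ \operatorname{Re}A>0,\ |u|+|v|<1\}.$$
At $v=0$ we have $G=\mathbb E[u^Ne^{-AZ}]$, so the true model is $(u,v)=(1,0)$. The point $(A,u,v)=(0,0,1)$, at which $G=1$, will be our weak-coupling point.

***Linear renormalisation.*** For a function $w$ of the field on $Y$, put
$$[w](\varphi)=|w(\varphi)|+\sup_{0<\|\phi\|_Y\le1}\frac{|w(\varphi+\phi)-w(\varphi)|}{\|\phi\|_Y}.$$
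Then $[w_1w_2]\le[w_1][w_2]$. Let $\mathcal E_\alpha$ and $\mathcal B_\alpha$ be the Banach spaces with norms
$$\sup_\varphi\frac{[w]}{e^{\alpha H_Y}}\qquad\text{and}\qquad\sup_\varphi\frac{[w]}{\min(1,e^{\alpha H_Y})}.$$
We also write $|w|_\alpha=\sup_\varphi|w|e^{-\alpha H_Y}$.

An *activity* $K$ assigns such a function $K(Y)$ to every polymer of every torus $\mathbb T_m$, in a translation-invariant way. A polymer that misses a layer of blocks in each coordinate direction is identified with its lift to $\mathbb R^d$, and its activity must not depend on $m$. The spaces $\mathbf E_\alpha$ and $\mathbf B_\alpha$ of activities have the norm
$$\sup_m\sum_{Y\ni B}e^{|Y|}\|K(Y)\|,$$
where $B$ is a fixed block and $\|K(Y)\|$ is taken in $\mathcal E_\alpha$ or $\mathcal B_\alpha$.

By (4) and the Cameron–Martin formula, with $\delta=(Q-Q_0)T$,
$$\mathbb E\,w(\varphi')=\mathbb E\big[e^{-\delta\eta_Y-\delta^2\operatorname{Var}\eta_Y/2}\,w(\varphi(\cdot/L)+\zeta-Q_0T)\big].$$
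This defines the left side for complex $Q$, holomorphically. For $Q$ close to $Q_0$, Cauchy–Schwarz and (5) give
$$\|\mathbb E\,w(\varphi')\|\le C_Le^{|Y|/8}\|w\|\tag{7}$$
in both $\mathcal E_\alpha$ and $\mathcal B_\alpha$, for every set $Y$. The left side is a function of the field on $\bar Y$. Define
$$(\mathcal LK)(Y',\varphi)=\sum_{\text{polymers }Y:\ \bar Y=Y'}\mathbb E\,K(Y,\varphi'),\qquad(\chi K)(Y)=K(Y)\prod_{B\in Y}\chi_B .$$
By (3) and (7), $\mathcal L$ and $\mathcal L\chi$ are bounded and holomorphic in $Q$ on both spaces. Since $[\chi K(Y)]$ vanishes where $H_Y>2$, the operator $\mathcal L\chi$ is even bounded from $\mathbf E_\alpha$ to $\mathbf B_\alpha$.

With respect to the splitting into single blocks and larger polymers, $\mathcal L$ is triangular. Call its diagonal parts $\mathcal L_1$ and $\mathcal L_2$. For a function $h$ of one real variable, put $Jh(\varphi)=\int_Bh(\varphi(x))dx$. Then
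$$\mathcal L_1J=J\ell,\qquad\ell h(z)=L^d\,\mathbb E\,h(z+\zeta(0)-QT),\qquad\ell e^{\alpha z}=L^{\omega(\alpha)}e^{\alpha z}.$$
For a single-block function $w$, let $Pw=Jh$, where $h(z)$ is the value of $w$ at the constant field $z$. Then $P$ is a bounded projection on $\mathcal E_\alpha$, and $(1-P)\mathcal L_1P=0$.

**Lemma 2.** *If $L$ is large, then for real $Q$ near $Q_0$ and $\alpha$ near $\beta_0$ we have $\|(1-P)\mathcal L_1\|_{\mathcal E_\alpha}\le\frac14$, $\|\mathcal L_2\chi\|_{\mathbf E_\alpha}\le\frac12$, and*
$$\|\mathcal L_1\chi w\|_{\mathcal E_\alpha}\le\tfrac12\|w\|_{\mathcal E_\alpha}+C_L|\chi w|_\alpha .\tag{8}$$

*Proof.* Choose the neighbourhoods so that $\omega(\alpha)\le1/2$. Let $\bar w(\phi)=L^d\,\mathbb E\,w(\phi+\zeta-QT)$. Its derivative along constant fields is $\dot w(\phi)=L^d\,\mathbb E[\eta_b\,w(\phi+\zeta-QT)]$. By (5),
$$\|\bar w\|+\|\dot w\|\le CL^{1/2}\|w\|,\qquad|\bar w|_\alpha+|\dot w|_\alpha\le CL^{1/2}|w|_\alpha .$$
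On constant fields $\mathcal L_1w=\bar w$, so the second bound gives $\|P\mathcal L_1w\|\le CL^{1/2}|w|_\alpha$. By stationarity of $\zeta$,
$$(1-P)\mathcal L_1w(\varphi)=\int_B\Delta(\varphi(x),r_x)\,dx,\qquad\Delta(z,r)=\bar w(z+r)-\bar w(z).$$
Here $r_x$ is $\varphi(\cdot/L)-\varphi(x)$ restricted to the block containing $Lx$. Thus $\|r_x\|\le3\gamma/L$, where $\gamma=\sup_B|\nabla\varphi|$.

Let $\|w\|=1$. Both $\Delta$ and $\partial_z\Delta$ are bounded by $CL^{1/2}\|r\|e^{\alpha(z+\|r\|)}$. The local Lipschitz constant of $\Delta$ in $r$ is at most $CL^{1/2}e^{\alpha(z+\|r\|)}$. Adding $\phi$ to $\varphi$ moves $z$ by at most $\|\phi\|$ and $r_x$ by at most $3\|\phi\|/L$. Therefore
$$[(1-P)\mathcal L_1w]\le CL^{-1/2}(1+\gamma)e^{\alpha(\sup\varphi+3\gamma/L)}\le C'L^{-1/2}e^{\alpha H_B}.$$
This proves the first claim, and (8) follows since $[\chi_B]\le2$.

For a polymer $Y$, (5) gives $\|\mathbb E\,\chi K(Y,\varphi')\|\le C|Y|^2L^{1/2-d}\|K(Y)\|$. If $\bar Y\ni B$ and $|\bar Y|\ge2$, then $Y$ contains one of the at most $2dL^{d-1}$ boundary blocks of $LB$. By (3), $\|\mathcal L_2\chi\|\le CL^{-1/2}$. ∎

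From here on, constants may depend on $L$.

**Lemma 3.** *(a) For real $Q>Q_c$, the spectral radius of $\mathcal L\chi$ on $\mathbf B_{\alpha_*}$ is less than $1$.*

*(b) For $Q=Q_0=Q_c$, there is a bounded linear map $\Xi\mapsto(\tilde a,\tilde K)$ from $\mathbf B_p$ to $\mathbb C\times\mathbf B_p$ such that*
$$(1-\mathcal L\chi)\big(2\tilde a\,\chi Je^{\beta_cz}+\tilde K\big)=\Xi .$$

*Proof.* (a) By (5) with $L^n$ in place of $L$, we have $|(\mathcal L_1\chi)^nw|_{\alpha_*}\le CL^{n\omega(\alpha_*)}|w|_{\alpha_*}$. Then (8) gives geometric decay in $\mathcal E_{\alpha_*}$. Lemma 2 and triangularity give the claim on $\mathbf E_{\alpha_*}$. It transfers to $\mathbf B_{\alpha_*}$ because $\mathcal L\chi:\mathbf E_{\alpha_*}\to\mathbf B_{\alpha_*}$ is bounded.

(b) On polymers of two or more blocks, the equation is solved by the Neumann series of $\mathcal L_2\chi$. The solution lies in $\mathbf E_p$, hence by the equation in $\mathbf B_p$. It remains to solve $w=s+\mathcal L_1\chi w$ on single blocks, for a given $s\in\mathcal B_p$ of norm one.

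*Convergence.* Let $w_n=(\mathcal L_1\chi)^ns$. Write $w_n(\varphi)$ as an integral over $x\in B$ along the cubes containing $x$, and put $S_j=\varphi_j(L^jx)$. The factors $\chi$ force $S_1,\dots,S_n\le1$. The last cube has height at most $S_n+3\gamma/L+\vartheta$, where $\gamma=\sup_B|\nabla\varphi|$ and $\vartheta$ is three times the largest gradient of $X_{nT}(\cdot/L^n)$ on that cube. Tilt by $e^{\beta_cX_{nT}(x)}$. Under the tilted law $\tilde{\mathbb P}$, the sequence $S$ is a centred Gaussian walk started at $\varphi(x)$, and $\vartheta$ has uniform Gaussian tails. Thus
$$|w_n(\varphi)|\le e^{3p\gamma/L}\int_Be^{\beta_c\varphi(x)}\,\tilde{\mathbb E}\big[\mathbf 1_{S_1,\dots,S_n\le1}\,e^{(p-\beta_c)S_n+p\vartheta}\big]dx .$$
The standard ballot estimate (see, e.g., [19]) for a walk started at $z$ reads
$$\tilde{\mathbb P}(S_1,\dots,S_n\le1,\ S_n\ge-i)\le C(1+z_-)(1+i)^2n^{-3/2},\qquad i\ge0 .$$
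With Hölder's inequality for the exponents $4/3$ and $4$, it gives
$$|w_n(\varphi)|\le Cn^{-9/8}e^{3p\gamma/L}\int_B(1+\varphi_-)^{3/4}e^{\beta_c\varphi}dx.\tag{9}$$
Hence $|\chi w_n|_q\le Cn^{-9/8}$. By (8), $w=\sum_nw_n$ converges in $\mathcal E_q$. It solves the equation, and so lies in $\mathcal B_q$.

*Asymptotics.* We have $(1-\mathcal L_1)w=s'$, where $s'=s-\mathcal L_1(1-\chi)w$. The function $(1-\chi)w$ has bounded bracket and vanishes for $H_B<0$. So $s'\in\mathcal B_p\subset\mathcal E_q\cap\mathcal E_p$. By Lemma 2,
$$r:=(1-P)w=\sum_n\big((1-P)\mathcal L_1\big)^n(1-P)s'\in\mathcal E_q\cap\mathcal E_p .$$
Write $Pw=Jh$. Then $(1-\ell)h=k$, where $k$ is $s'+\mathcal L_1r$ evaluated at constant fields. Both $k$ and its derivative are $O(\min(e^{qz},e^{pz}))$.

Here $\omega(\alpha)=(\alpha-\beta_c)^2$. By the choice of $p$ and $q$, the only zero of $1-L^{\omega(\alpha)}$ with $q\le\operatorname{Re}\alpha\le p$ is the double zero at $\beta_c$. For $\alpha_0\in\{q,p\}$ put
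$$\mathcal K_{\alpha_0}(z)=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=\alpha_0}\frac{e^{\alpha z}L^{\omega(\alpha)}}{1-L^{\omega(\alpha)}}\,d\alpha .$$
Then $e^{-\alpha_0z}\mathcal K_{\alpha_0}$ is a Schwartz function, and $1+\mathcal K_{\alpha_0}*$ is the inverse of $1-\ell$ on functions that are $O(e^{\alpha_0z})$. So $h=k+\mathcal K_q*k$. Moving the contour gives
$$h=k+\mathcal K_p*k+(c_1+c_2z)e^{\beta_cz}.$$
By (9), $h(z)=O(|z|^{3/4}e^{\beta_cz})$ as $z\to-\infty$, so $c_2=0$. Thus $w-c_1Je^{\beta_cz}\in\mathcal E_p$. It follows that $w-c_1\chi Je^{\beta_cz}\in\mathcal E_p\cap\mathcal B_q=\mathcal B_p$. Every step is linear and bounded in $s$. ∎

***Duality at weak coupling.*** One step of the pruned model acts on functions $F(\Lambda,\varphi)$ of a set of blocks and a field by
$$(RF)(\Lambda,\varphi)=\mathbb E\sum_{\Lambda'\subset L\Lambda}F(\Lambda',\varphi')\prod_{b\in\Lambda'}\big(\chi_b+u(1-\chi_b)\big)\prod_{b\in L\Lambda\setminus\Lambda'}v(1-\chi_b).$$
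Extend an activity $K$ multiplicatively over connected components, with $K(\emptyset)=1$, and put $F_K(\Lambda)=\sum_{Y\subset\Lambda}K(Y)$. Let $\sigma=u+v-1$. Summing over $\Lambda'\supset Y$ gives $RF_K=F_{RK}$, where
$$(RK)(Y')=\sum_{Y,Y_0}\mathbb E\Big[K(Y,\varphi')\prod_{b\in Y}\big(\chi_b+u(1-\chi_b)\big)\prod_{b\in Y_0}\sigma(1-\chi_b)\Big].\tag{10}$$
The sum runs over sets $Y,Y_0$ with no common block and $\overline{Y\cup Y_0}=Y'$. It factorises over the components of $Y'$, by the finite range of $X$.

**Lemma 4.** *We have $RK=\mathcal L\chi K+\mathcal N(Q,u,\sigma,K)$, where $\mathcal N$ is holomorphic from a neighbourhood of $(Q_0,0,0,0)$ in $\mathbb C^3\times\mathbf B_q$ into $\mathbf B_p$, and*
$$\|\mathcal N\|\le C\big(|\sigma|+|u|\,\|K\|+\|K\|^2\big).$$

*Proof.* Call the components of $Y$ and the single blocks of $Y_0$ the *pieces* of a term in (10). For $|u|\le1$, the first product over a polymer $Y$ has bracket at most $1+2|Y|$. It differs from $\prod\chi_b$ by a function that has bracket $O(|u||Y|)$ and vanishes for $H_Y<0$. Also $1-\chi_b\in\mathcal B_p$. So the one-piece terms give $\mathcal L\chi K$, plus an element of $\mathbf B_p$ of norm $O(|\sigma|+|u|\|K\|)$.

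A product of two or more pieces lies in $\mathcal B_p$, because $2q\ge p$. By (7), its expectation has norm at most $C\prod_\pi a_\pi$. Here $a_\pi=(1+2|\pi|)e^{|\pi|/8}\|K(\pi)\|_{\mathcal B_q}$ for a component of $Y$, and $a_\pi=C|\sigma|$ for a block of $Y_0$. By (3),
$$\sum_{\pi:\ \bar\pi\ni B}e^{2|\bar\pi|}a_\pi\le\epsilon_0:=C(\|K\|+|\sigma|).$$
Let $t_n$ be the sum of $\prod_\pi e^{|\bar\pi|}a_\pi$ over families of at most $n$ pieces for which $\bigcup\bar\pi$ is connected and contains $B$. Remove a piece $\pi$ with $\bar\pi\ni B$. The rest splits into connected families, which contain distinct blocks touching $\bar\pi$. If $\epsilon_0\le3^{-d}$, induction gives
$$t_{n+1}\le\sum_{\bar\pi\ni B}e^{|\bar\pi|}a_\pi(1+t_n)^{3^d|\bar\pi|}\le\epsilon_0 .$$
So the series converges in norm, locally uniformly. By homogeneity in the $a_\pi$, the terms with two or more pieces contribute $O(\epsilon_0^2)$. ∎

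**Proposition 5.** *There are a disc $\mathcal D$ centred at $\kappa_0$ and a polydisc $\mathcal V$ centred at $(0,0,1)$, both independent of $\varphi$, such that $G$ extends from $(\mathcal D\cap(0,\infty))\times(\mathcal V\cap\Omega)$ to a holomorphic function on $\mathcal D\times\mathcal V$, with*
$$|G-1|\le C_\Lambda\min(1,e^{qH_\Lambda(\varphi)}).\tag{11}$$
*In the critical case there is also a holomorphic function $\tilde A(\kappa,A,u,v)$, independent of $\varphi$ and equal to $A$ at $\kappa=0$, such that near $(0,0,0,1)$*
$$G(-\kappa,\tilde A,u,v)=G(\kappa,A,u,v).\tag{12}$$

*Proof. A fixed point holomorphic in $Q$.* In the critical case put
$$U(z)=\frac{e^{\beta z}-e^{\beta'z}}\kappa,\qquad\tilde U(z)=e^{\beta z}+e^{\beta'z}.$$
Both are even in $\kappa$, hence holomorphic in $Q$. In the non-critical case put $U=e^{\beta z}/\kappa$ and $\tilde U=0$. In either case these functions and their derivatives are $O(e^{qz}+e^{pz})$, and they are fixed by $\ell$. Hence $\chi JU\in\mathcal B_q$, and
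$$(1-\mathcal L\chi)\chi JU=(\chi-1)JU+\mathcal L_1(1-\chi^2)JU .$$
The left side is in $\mathcal B_q$ and the right side is in $\mathcal E_p$, so both are in $\mathcal B_p$. They are bounded there uniformly in $Q$ and pointwise holomorphic, hence holomorphic. The same holds for $\tilde U$.

For $\Xi\in\mathbf B_p$, take $(\tilde a,\tilde K)$ from Lemma 3(b). In the non-critical case take instead $\tilde a=0$ and $\tilde K=(1-\mathcal L\chi)^{-1}\Xi$, computed at $Q_0$. Set
$$K=-a\,\chi JU+\tilde a\,\chi J\tilde U+\tilde K .$$
By Lemma 4, $K-RK$ is a holomorphic function of $(Q,a,u,\sigma,\Xi)$ with values in $\mathbf B_p$. At $(Q_0,0,0,0,0)$ it vanishes, and its derivative in $\Xi$ is the identity. The implicit function theorem gives a solution of $K=RK$ that is holomorphic in $(Q,a,u,\sigma)$ and vanishes when $a=\sigma=0$.

The equation
$$A=a-\kappa\,\tilde a(Q,a,u,\sigma)\tag{13}$$
can be solved for $a$, since either $\kappa_0=0$ or $\tilde a=0$. In this way $F_K(\Lambda,\varphi)$ becomes holomorphic in $(\kappa,A,u,v)$ on some $\mathcal D\times\mathcal V$. It satisfies (11), because $|F_K-1|\le\exp(\sum_Y|K(Y)|)-1$, the sum running over the polymers in $\Lambda$. In the critical case it satisfies (12) with $\tilde A=a+\kappa\tilde a$, because at fixed $a$ it depends on $\kappa$ only through $Q$.

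*Identification with $G$.* Fix a real $\kappa>0$ in $\mathcal D$. Take a real point $(A,u,v)\in\Omega$ close to $(0,0,1)$; how close may depend on $\kappa$. Let $K^0$ be the activity of
$$F^0(\Lambda)=\prod_{B\in\Lambda}\Big(1-\frac A\kappa\,\chi_B\int_Be^{\beta\varphi}\Big).$$
By (13), the terms in $\chi Je^{\beta z}$ cancel in $K^0-K$. Since $\beta'>\alpha_*$, this difference lies in $\mathbf B_{\alpha_*}$. Its norm tends to zero as $(A,u,v)\to(0,0,1)$.

By Lemma 3(a), $\mathcal L\chi$ is a strict contraction for an equivalent norm on $\mathbf B_{\alpha_*}$. By Lemma 4, the derivative of $\mathcal N$ in $K$ is small when $u$, $\sigma$ and $K$ are small. Since $\mathbf B_p\subset\mathbf B_{\alpha_*}\subset\mathbf B_q$, it follows that $R^nK^0-K\to0$. Hence $R^nF^0\to F_K$.

By the Markov property, $R^nF^0$ is the sum defining $G$, with marks up to level $n$ only, and with the exponential replaced by $F^0$ of the surviving cubes of level $n$. All factors of $F^0$ lie in $[0,1]$. By (6), the largest height at level $n$ tends to $-\infty$ almost surely. So this product tends to $\exp(-AZ(\Lambda\setminus\bigcup\mathcal A))$, and dominated convergence gives $R^nF^0\to G$.

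Thus $F_K=G$ on an open set of real points. By the identity theorem they agree on the convex set $\mathcal V\cap\Omega$. ∎

Equation (13) is the origin of the duality. The branch point $\kappa=\sqrt{Q^2-4d}$ enters only through the normalisation of $Z$.

***Counting the marks.*** To reach the true model we need analyticity in $u$ slightly beyond $u=1$. This is where the restrictions on the dimension are needed. Let $\gamma$ be the supremum of $|\nabla\varphi|+|\nabla^2\varphi|$ on $\Lambda$.

**Lemma 6.** *There is $\epsilon>0$ such that, for all $\varphi$ and all real $Q>Q_c$ near $Q_0$,*
$$\mathbb E\,e^{\epsilon N-Z/2}\le\exp\big(C_\Lambda(1+\gamma)^{5/3}\big).$$

*Proof. An occupation integral.* We first bound $I=I_\infty$, where
$$I_t=\int_0^te^{ds}\int_\Lambda\min\big(1,e^{p(\varphi+X_s-Qs)}\big)\,dx\,\mathrm ds .$$
Consider $U+\epsilon_1e^{pz}/\omega(p)$, with $\epsilon_1>0$ small. Its derivative is positive near $-\infty$, uniformly in $Q$. The derivative has a first zero $z_*$ in a fixed bounded interval, because $U'(0)=-1$ in the critical case and $\omega(p)<0$ otherwise. Let $h$ equal this function for $z\le z_*$ and be constant beyond. Then $h'$ is Lipschitz, and $h''-Qh'+dh$ equals $\epsilon_1e^{pz}$ below $z_*$ and $d\cdot h(z_*)$ above. Uniformly in $Q$,
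$$0\le h\le\frac C\kappa e^{\beta z},\qquad h''-Qh'+dh\ge\frac{\min(1,e^{pz})}C,\qquad h'^2\le C\min(1,e^{pz}).$$
Apply Itô's formula to $\mathcal Y_t=e^{dt}\int_\Lambda h(\varphi+X_t-Qt)\,dx$. The drift is at least $\mathrm dI_t/C$. The covariance kernel of $\mathrm dX_t$ has spatial integral $Ce^{-dt}\mathrm dt$, so $\mathrm d\langle\mathcal Y\rangle_t\le C\,\mathrm dI_t$. For small $\epsilon_2$, therefore, $\exp(-\epsilon_2\mathcal Y_t+\epsilon_2I_t/2C)$ is a supermartingale starting below $1$. Also $\limsup_t\mathcal Y_t\le CZ$. Fatou's lemma gives $\epsilon_3>0$ with
$$\mathbb E\,e^{\epsilon_3I-Z}\le1.\tag{14}$$

*Good cubes.* Let $\lambda_c=\min(1,e^{pH_c})$ and $\Sigma=\sum_c\lambda_c$, the sum running over all levels. Then $N\le\Sigma$, and $\Sigma<\infty$ by (6).

For $c$ of level $n$, let $c^+$ be the concentric box of side $5$, and put
$$\nu_c=2+\sup_{0\le t\le T}\big\|(X_{nT+t}-X_{nT})(\cdot/L^n)\big\|_{C^2(c^+)} .$$
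These variables have uniform Gaussian tails and are independent of the noise before time $nT$. Within a level, their dependence graph has bounded degree.

Put $i=2$ if $c^+\subset L^n\Lambda$, and $i=1$ otherwise. Let $c_j$ be the ancestor $j$ levels above $c$, with $c_0=c$. Fix $\nu_*\ge1$, and call $c$ *good* if
$$\gamma\le L^{in}\qquad\text{and}\qquad\nu_{c_j}\le\nu_*L^{0.9\,ij}\quad(0\le j\le n).$$
For a good cube, on $c^+\cap L^n\Lambda$,
$$|\nabla^i\varphi_n|\le L^{-in}\gamma+\sum_{j=1}^nL^{-ij}\nu_{c_j}\le C\nu_* .$$
If $i=1$, it follows that $\varphi_n\ge H_c-C\nu_*$ on $c$. If $i=2$, start at a maximiser of $\varphi_n$ on $c$ and move a distance $3/2$ along the gradient (in any direction, if the gradient vanishes). By Taylor's formula, the same lower bound holds on the ball of radius $1/2$ around the point reached. Since $\nu_c\le\nu_*$, such a bound persists during the time interval $[nT,nT+T]$. The boxes $c^+$ have bounded overlap, so
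$$\sum_{c\text{ good}}\lambda_c\le C(\nu_*)\,I .$$

*Bad cubes.* Among the descendants $j$ levels below a given cube, at most $L^{dj}$ have $i=2$. At most $CL^{(d-1)j}$ have $i=1$, and on the full torus there are none. By the hypotheses on $D$, the exponents $d/1.8$ and, when there is a boundary, $(d-1)/0.9$ are at most $5/3$. In particular, at most $C_\Lambda(1+\gamma)^{5/3}$ cubes have $\gamma>L^{in}$.

Charge every other bad cube $c$ to the nearest ancestor $b=c_j$ with $\nu_b>\nu_*L^{0.9\,ij}$. At most $C\nu_b^{5/3}$ cubes are charged to $b$. For each of them $j\le C\ln\nu_b$, and the intermediate ancestors have smaller $\nu$. So $H_c\le H_b+j\nu_b\le H_b+C\nu_b^{5/3}$. Their total contribution to $\Sigma$ is at most
$$E_b=C\nu_b^{5/3}\,\mathbf 1_{\nu_b>\nu_*}\min\big(1,\lambda_be^{C\nu_b^{5/3}}\big),$$
with $C$ independent of $\nu_*$.

Split each level into a bounded number $k$ of classes, within each of which the $\nu_b$ are independent. We have
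$$e^{kE_b}-1\le kE_be^{kE_b}\le\lambda_b\,\mathbf 1_{\nu_b>\nu_*}e^{C'\nu_b^{5/3}} .$$
As $5/3<2$, we can fix $\nu_*$ so that the conditional expectation of $e^{kE_b}$, given the past, is at most $e^{\lambda_b/2}$. Apply Hölder's inequality over the classes, and then iterate over the levels. This gives
$$\mathbb E\exp\Big(\sum_bE_b-\Sigma/2\Big)\le1.\tag{15}$$
Collecting the three contributions,
$$\Sigma/2\le C(\nu_*)I+C_\Lambda(1+\gamma)^{5/3}+\Big(\sum_bE_b-\Sigma/2\Big).$$
For small $\epsilon$, the lemma follows from (14), (15), Cauchy–Schwarz and Jensen's inequality. ∎

***Removing the pruning.*** We use the two-constants theorem in the following form. Let $\mathcal D$ be a disc centred at $\kappa_0$, and let $0<\theta<1$. There is a smaller concentric disc on which every bounded holomorphic function $\Phi$ on $\mathcal D$ satisfies
$$|\Phi|\le\Big(\sup_{\mathcal D}|\Phi|\Big)^\theta\Big(\sup_{\mathcal D\cap(\kappa_0,\infty)}|\Phi|\Big)^{1-\theta}.\tag{16}$$
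Indeed, the harmonic measure of the slit $\mathcal D\cap[\kappa_0,\infty)$ tends to $1$ at its tip. The next lemma is a quantitative form of the classical theorem on separately analytic functions [17].

**Lemma 7.** *Let $\mathcal W\subset\mathbb C^k$ be a domain, $\mathcal W_0\subset\mathcal W$ a polydisc, and $z_1\in\mathcal W$. Suppose that $\Phi(\kappa,z)$ is holomorphic in $z\in\mathcal W$ and bounded by $M$, for each $\kappa\in\mathcal D\cap(0,\infty)$. Suppose also that $\Phi$ extends holomorphically to $\mathcal D\times\mathcal W_0$, with bound $M_0$. Then $\Phi$ extends holomorphically to a neighbourhood of $(\kappa_0,z_1)$, with bound $CM_0^\theta M^{1-\theta}$. The neighbourhood, $C$ and $\theta>0$ do not depend on $\Phi$.*

*Proof.* Shrinking $\mathcal W_0$, assume that all its radii equal $r$ and that the concentric polydisc of radius $R>r$ lies in $\mathcal W$. A Taylor coefficient of $\Phi$ in $z$, of degree $n$, is holomorphic on $\mathcal D$ and bounded there by $M_0r^{-n}$. For positive $\kappa$ it is bounded by $MR^{-n}$. Apply (16), with $\theta$ so small that $r^\theta R^{1-\theta}\ge3R/4$. For $\kappa$ in a smaller disc, the Taylor series then converges on the polydisc of radius $R/2$, with the stated bound. Repeat this along a finite chain of polydiscs leading to $z_1$. ∎

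*Proof of the Theorem.* Let $G_f$ be the average of $G$ over $\psi$, where $\varphi=(f+\psi)(\cdot/m)$. The extension of Proposition 5 and the relation (12) pass to $G_f$.

*Analyticity.* By Lemma 6 and Fernique's theorem, $G_f(\kappa,A,u,0)=\mathbb E[u^Ne^{-AZ}]$ is holomorphic and bounded on
$$\Omega'=\{(A,u):\ \operatorname{Re}A>1/2,\ |u|<e^\epsilon\}.$$
The bound is uniform in $\kappa>0$ near $\kappa_0$, and unchanged when a constant is added to $f$.

Apply Lemma 7 to $G_f-1$ twice. First go within $\Omega$, from a polydisc in $\mathcal V\cap\Omega$ to $(1,0,0)$. Then set $v=0$ and go within $\Omega'$, from $(1,0)$ to $(1,1)$. It follows that
$$G_f(\kappa,A):=\mathbb E\,e^{-AZ}$$
extends holomorphically to a neighbourhood of $(\kappa_0,1)$ that does not depend on $f$.

On a smaller neighbourhood, also independent of $f$, we claim that
$$|G_{f+y}(\kappa,A)-\mathbf 1_{y<0}|\le C_fe^{-\theta|y|},\qquad y\in\mathbb R,\tag{17}$$
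for some $\theta>0$, with $C_f$ bounded on bounded subsets of $C^2$. For $y<0$ this follows from (11) and Lemma 7.

For $y\ge0$, first take $\kappa$ real and positive. Fix $x\in\Lambda$ and put $S_j=\varphi_j(L^jx)$. The cubes containing $x$ are all marked until the first time $j_*\ge1$ at which $S_{j_*}<1$. So $N\ge j_*-1$. For small $\theta'$, the sequence $e^{-\theta'S_j-\epsilon j}$ is a supermartingale. Stopping it at $j_*$ and averaging over $\psi$ gives $\mathbb Ee^{-\epsilon N}\le C_fe^{-\theta'y}$. By Cauchy–Schwarz and Lemma 6, $\mathbb Ee^{-Z/2}\le C_fe^{-\theta'y/2}$. Now (16) extends the decay to complex $\kappa$, which proves (17).

*Centring.* By (17), the laws of $Z$ at $f=0$ are tight in $(0,\infty)$ as $\kappa\downarrow\kappa_0$. If $Z_0$ is a subsequential limit, then $G_y(\kappa_0,A)=\mathbb E\exp(-Ae^{\beta_0y}Z_0)$. So there is $y_0$ with $G_{y_0}(\kappa_0,1)=1/2$, and $\partial_AG_{y_0}(\kappa_0,1)\ne0$. Let $A(\kappa)$ be the holomorphic solution near $1$ of $G_{y_0}(\kappa,A)=1/2$. It is real for real $\kappa$. For $\kappa>0$,
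$$g_\beta(f)=G_{f+y_0}(\kappa,A(\kappa)).\tag{18}$$
The right side is holomorphic near $\kappa_0$. If $\kappa_0>0$, it is therefore holomorphic in $Q$ near $Q_0$.

*Evenness.* In the critical case we must show that (18) is even in $\kappa$. By Lemma 7, the Taylor coefficients of $G_f$ at $\kappa=0$ exist and are holomorphic on all of $\Omega$. Their restrictions to $v=0$ continue to $\Omega'$. Let $\Theta=\partial_AG_{y_0}|_{\kappa=0}$. It is non-zero at $(A,u)=(1,1)$, so it does not vanish identically on $\Omega$.

Where $\Theta\ne0$, equation (12) for $G_{y_0}$ has a unique formal solution $\tilde A=A+\sum_{n\ge1}A_n\kappa^n$. Each $A_n$ is a polynomial in $1/\Theta$ and in the $A$-derivatives of the Taylor coefficients of $G_{y_0}$. Insert this series into (12) for $G_f$, expand in $\kappa$, and clear the denominators. The result is a sequence of polynomial relations among functions holomorphic on $\Omega$.

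These relations hold near $(0,0,1)$, because the function $\tilde A$ of Proposition 5 is the same for all $f$. By the identity theorem they hold on $\Omega$, then on its slice $v=0$, and then on $\Omega'$. At $(A,u)=(1,1)$ we have $\Theta\neq0$, so the formal solution converges, by the implicit function theorem. It defines a holomorphic $\tilde A(\kappa,A)$ near $(0,1)$ with
$$G_f(-\kappa,\tilde A(\kappa,A))=G_f(\kappa,A)\qquad\text{for every }f .$$
Taking $f=y_0$ gives $A(-\kappa)=\tilde A(\kappa,A(\kappa))$. Hence (18) is even. It is therefore holomorphic in $\kappa^2=Q^2-4d$, and so in $Q$ near $Q_c$.

We now have a disc around every $Q_0\ge Q_c$, independent of $f$. For $Q_0>Q_c$, take it small enough to exclude $Q_c$. Any two overlapping discs share a real interval above $Q_c$, so the extensions agree. The union of the discs is $\mathcal U$. ∎

***Edwards–Anderson's order parameter.*** We now prove the Corollary, working near one $Q_0$. By (17) and (18),
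$$\mathcal M(Q,t,f)=1+t\int_{\mathbb R}e^{ty}\big(\Psi(Q;f+y)-\mathbf 1_{y<0}\big)dy$$
is holomorphic near $(Q_0,0)$, and bounded there uniformly over bounded sets of $f$. For real $Q>Q_c$,
$$\mathcal M(Q,t,f)=\mathbb E\,e^{t(\mathcal F(f)-\bar y_\beta-\mathsf g/\beta)} .$$
Expanding $\ln\mathcal M(Q,t,0)$ in $t$ proves the first claim, since $\bar y_\beta$ affects only the first cumulant.

For the second claim we may take $\xi$ real, by treating its real and imaginary parts separately. Consider the second differences
$$\Delta_j=4^j\big[\mathcal M(Q,t,2^{-j}\xi)+\mathcal M(Q,t,-2^{-j}\xi)-2\mathcal M(Q,t,0)\big].$$
For complex $Q$ we have $\Delta_{j+1}-\Delta_j=O(4^j)$. For real $Q>Q_c$ this difference is $O(4^{-j})$, because $|\partial_s^4e^{t\mathcal F(s\xi)}|\le C|e^{t\mathcal F}|$ when $|s|\le1$. By (16) with $\theta=1/4$, applied in the variable $Q$, the sequence $\Delta_j$ converges uniformly near $(Q_0,0)$. For real $Q>Q_c$ the limit is computed from
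$$\partial_s^2e^{t\mathcal F(s\xi)}\big|_{s=0}=-t\,e^{t\mathcal F}\big(\beta\langle\xi^2\rangle-(t+\beta)\langle\xi\rangle^2\big).$$
The limit vanishes at $t=0$. Dividing it by $-t\mathcal M(Q,t,0)$ shows that (2) is holomorphic in $(Q,t)$.

Finally, adding an independent Gaussian constant to $V$ leaves (2) unchanged. Among the cumulants of order at least two, it changes only the variance, by an amount independent of $\beta$. ∎

***Conclusion.*** For the log-REMs considered here, temperature duality is exact and owes nothing to solvability. The renormalisation step sees the temperature only through $Q$. Its fixed point is holomorphic in $Q$ across the transition, and the square-root singularity is confined to a shift of the free energy. The dual combination (2), found in [5] through Jack polynomials, is the second derivative of one self-dual functional.

Two questions are not settled. In dimension four and above, and in dimension three with a boundary, our count of the cubes created by a steep fluctuation is no longer beaten by its Gaussian cost, and Lemma 6 would need a replacement. The joint law of the free energies of $V$ and $-V$, studied in [5], is also not covered: a shift of the noise moves these two fields in opposite directions, so it cannot change $Q$ for both.
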